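# A Short Proof of the Recovery Probability of Binary Solutions of Underdetermined Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the recovery of a finite alphabet vector $f$ of length $N$ from $n<N$ noiseless measurements $y=Af$, by the two $\ell_1$ programs of Aïssa-El-Bey, Pastor, Aziz Sbaï and Fadlallah. The columns of the random matrix $A$ are assumed to be almost surely in general position, with a joint law invariant under sign changes. For two symbols, the main theorem of these authors equates the recovery probability with that of getting fewer than $n$ heads in $N-1$ fair tosses, which yields a transition at $n/N=1/2$. We give a short, self-contained proof. It rests on the fact, proved here in a few lines, that a convex set meets as many closed orthants as coordinate subspaces. It needs no theorem of the alternative, no count of the regions of a hyperplane arrangement and no recurrence to solve. For $p$ symbols and a uniformly drawn signal, the same argument gives the transition of the transformation-based program at $n/N=(p-1)/p$.**

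## I. INTRODUCTION

A receiver with fewer sensors than sources cannot separate the sources by linear algebra alone. In digital communications, however, each source takes its values in a known finite alphabet, and this can make up for the missing equations. Aïssa-El-Bey, Pastor, Aziz Sbaï and Fadlallah [1] proposed two convex programs that exploit the alphabet, one based on regularization and the other on a sparse transform. For two symbols and generic random matrices, they obtained the exact recovery probability and a transition at half as many equations as unknowns. The same probability appears in the work of Mangasarian and Recht [3] and of Donoho and Tanner [4].

These works take the formula from Wendel's theorem on random points in a half-space [5], which contains the difficulty. Its classical proof counts the regions of a hyperplane arrangement by Schläfli's recurrence [6], [7]. Other proofs use characteristic polynomials [8] or deform the points and control the wall crossings [9].

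In the present paper, we prove the main theorem of [1] without any of these tools. We replace the sign constraints on a kernel vector, one at a time, by constraints of the form "zero" or "free". It then remains to decide whether one column lies in the span of some others, which depends only on how many they are. The identity behind this replacement is known in substance from Lawrence's lopsided sets [10], [11], and also appears in recent work of Bolotin and Zaporozhets [12]. Our contribution is its use to obtain the recovery probability, and with it Wendel's formula. Section V gives a detailed comparison. The only result used without proof, apart from elementary linear algebra, is Chebyshev's inequality.

## II. PROBLEM STATEMENT

We write $[m]=\{1,\dots,m\}$, $\mathbb R_+=[0,\infty)$ and $\mathbb R_-=(-\infty,0]$. The all-ones vector of $\mathbb R^m$ is $1_m$, and inequalities between vectors hold entrywise. The alphabet is $\mathcal F=\{\alpha_1<\dots<\alpha_p\}$ with $p\ge2$. We observe
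$$y=Af,\qquad f\in\mathcal F^N,$$
where $A$ is a real $n\times N$ matrix with columns $a_1,\dots,a_N$ and $1\le n<N$.

**Definition II.1 (Generic random matrices).** A matrix is *in general position* if any $n$ of its columns are linearly independent. A random matrix $A$ is *generic* if it is almost surely in general position and $AD$ has the law of $A$ for every diagonal matrix $D$ with diagonal entries $\pm1$.

The second condition holds, for instance, when the columns are independent and symmetric. In [1], symmetry is worded column by column, but the proof uses it in the joint sense above, which is Wendel's hypothesis. Marginal symmetry would not suffice. If $A=\pm(1\ \ 1)$ with a single fair sign, both programs below always recover the binary signal $(\alpha_1,\alpha_1)^T$, whereas the formula gives $1/2$.

**Definition II.2 (Proportional growth).** The pair $(n,N)$ *grows proportionally with ratio* $\delta\in(0,1)$ if $N\to\infty$ and $n/N\to\delta$.

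The probability to be explained is
$$P_{n,N}=2^{-N+1}\sum_{i=0}^{n-1}\binom{N-1}{i}.$$
We do not need the solvability assumption of [1], namely that $f$ is the only solution in $\mathcal F^N$. All probabilities below are unconditional, as are those computed in [1].

## III. ORTHANTS AND COORDINATE SUBSPACES

A *closed orthant* of $\mathbb R^m$ is a product of $m$ factors, each equal to $\mathbb R_+$ or $\mathbb R_-$. A *coordinate subspace* is a product of $m$ factors, each equal to $\{0\}$ or $\mathbb R$. There are $2^m$ of each. We write $\mathbb R^T$ for the coordinate subspace of vectors that vanish outside $T\subset[m]$.

**Lemma III.1** *A convex set $C\subset\mathbb R^m$ meets as many closed orthants as coordinate subspaces.*

*Proof:* An interval $J\subset\mathbb R$ meets as many of the sets $\mathbb R_+,\mathbb R_-$ as of the sets $\{0\},\mathbb R$. Indeed, both numbers are $0$ if $J$ is empty, $2$ if $0\in J$, and $1$ otherwise.

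Let $c_r$ count the products $I_1\times\dots\times I_m$ that meet $C$, where the first $r$ factors are chosen among $\{0\},\mathbb R$ and the others among $\mathbb R_+,\mathbb R_-$. Fix every factor but the $r$th. By convexity,
$$J=\{x_r:\ x\in C,\ x_j\in I_j\text{ for all }j\ne r\}$$
is an interval, and the product meets $C$ exactly when $I_r$ meets $J$. Summing over the fixed factors gives $c_{r-1}=c_r$. Hence $c_0=c_m$. ∎

The kernel of $A$ meets every orthant at the origin. The next lemma lets us replace it by an affine slice that avoids the origin.

**Lemma III.2** *Let $A$ be in general position and let $Q=I_1\times\dots\times I_{N-1}\times\mathbb R_+$, where each $I_j$ is $\mathbb R_+$, $\mathbb R_-$ or $\mathbb R$. If $\ker A\cap Q$ contains a nonzero vector $h$, it contains one whose last coordinate is $1$.*

*Proof:* If $h_N>0$, rescale $h$. If $h_N=0$, the columns $a_j$ with $h_j\neq0$ are dependent, so there are more than $n$ of them and they span $\mathbb R^n$. Expressing $a_N$ through them gives $g\in\ker A$ with $g_N=1$ and $g_j=0$ whenever $j<N$ and $h_j=0$. For large $t$, the vector $g+th$ has the signs of $h$ in its first $N-1$ coordinates, and its last coordinate is $1$. ∎

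**Proposition III.1** *If $A$ is in general position, exactly $2^NP_{n,N}$ closed orthants $Q\subset\mathbb R^N$ satisfy $\ker A\cap Q=\{0\}$.*

*Proof:* Since $\ker A=-\ker A$, we count the orthants $Q=Q'\times\mathbb R_+$ and double the result. Put
$$C=\Big\{x\in\mathbb R^{N-1}:\ \sum_{j<N}x_ja_j=-a_N\Big\}.$$
By Lemma III.2, $\ker A\cap Q=\{0\}$ exactly when $Q'$ misses $C$. By Lemma III.1, there are as many such $Q'$ as sets $T\subset[N-1]$ for which $\mathbb R^T$ misses $C$, that is, for which
$$a_N\notin\operatorname{span}\{a_j:j\in T\}.$$
By general position, this holds exactly when $|T|\le n-1$. There are $\sum_{i=0}^{n-1}\binom{N-1}{i}$ such sets. ∎

## IV. RECOVERY BY THE TWO METHODS

As in [1], we compare the programs with the set of solutions in a box,
$$X_f=\{x\in[\alpha_1,\alpha_p]^N:\ Ax=y\}.$$
The directions that point from $f$ into the box form the cone
$$Q_f=\{h\in\mathbb R^N:\ h_j\ge0\text{ if }f_j=\alpha_1,\ \ h_j\le0\text{ if }f_j=\alpha_p\}.$$
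Every $x\in X_f$ gives $x-f\in\ker A\cap Q_f$. Conversely, every $h\in\ker A\cap Q_f$ gives $f+th\in X_f$ for small $t>0$. Therefore
$$X_f=\{f\}\iff\ker A\cap Q_f=\{0\}.\tag{1}$$

### A. Regularization-based method

The first program of [1] is
$$(P_{\mathcal F,1}):\qquad\min_{x\in\mathbb R^N}\ \sum_{i=1}^p\|x-\alpha_i1_N\|_1\quad\text{subject to}\quad Ax=y.$$

**Proposition IV.1** *If $p=2$, the solution set of $(P_{\mathcal F,1})$ is $X_f$.*

*Proof:* We have $|t-\alpha_1|+|t-\alpha_2|\ge\alpha_2-\alpha_1$, with equality exactly for $t\in[\alpha_1,\alpha_2]$. The cost thus attains its minimum over $\mathbb R^N$ exactly on the box, which contains the feasible point $f$. ∎

### B. Transformation-based method

Split $u\in\mathbb R^{Np}$ into $N$ blocks of length $p$. Let $s(f)$ be the vector whose $j$th block has a $1$ in the position $i$ such that $f_j=\alpha_i$, and zeros elsewhere. Put
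$$B_\alpha=I_N\otimes(\alpha_1,\dots,\alpha_p),\qquad B_1=I_N\otimes1_p^T,\qquad \Phi=\begin{pmatrix}AB_\alpha\\B_1\end{pmatrix},\qquad b=\begin{pmatrix}y\\1_N\end{pmatrix},$$
where $I_N$ is the identity matrix. Then $B_\alpha s(f)=f$ and $\Phi s(f)=b$. The second program of [1] is
$$(TP_{\mathcal F,1}):\qquad\min_{u\in\mathbb R^{Np}}\ \|u\|_1\quad\text{subject to}\quad\Phi u=b.$$
Let $S$ be its solution set. The method *recovers* $f$ if $B_\alpha(S)=\{f\}$.

Let $\mathcal K_f$ be the set of $v\in\mathbb R^{Np}$ whose entries lie in $[-1,0]$ where $s(f)$ equals $1$, and in $\mathbb R_+$ elsewhere. The following proposition contains [1, Theorem IV.2].

**Proposition IV.2** *For any $A$ and any $p\ge 2$, we have $s(f)\in S=\{u\ge0:\Phi u=b\}$ and $B_\alpha(S)=X_f$. Moreover, $f$ is recovered if and only if*
$$\ker\Phi\cap\mathcal K_f\subset\ker B_\alpha.\tag{2}$$

*Proof:* The entries of a feasible $u$ sum to $N$. So $\|u\|_1\ge N$, with equality exactly when $u\ge0$. Since $s(f)$ is feasible and nonnegative, $S$ is as stated.

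The conditions $u\ge0$ and $B_1u=1_N$ say that each block is a probability vector on $\mathcal F$. The entries of $B_\alpha u$ are the corresponding means, which range over $[\alpha_1,\alpha_p]$. Hence $B_\alpha(S)=X_f$.

Finally, each block of a vector $v\in\ker\Phi$ sums to zero, so for such $v$ the condition $s(f)+v\ge0$ is equivalent to $v\in\mathcal K_f$. Thus $S=s(f)+(\ker\Phi\cap\mathcal K_f)$, and applying $B_\alpha$ gives the last claim. ∎

### C. Recovery probability

We can now prove the main theorem, which combines Theorems IV.1 and IV.3 of [1].

**Theorem IV.1** *Let $p=2$, let $f\in\mathcal F^N$ be fixed and let $A$ be a generic random matrix. The following three events coincide: $f$ is the unique solution of $(P_{\mathcal F,1})$; the program $(TP_{\mathcal F,1})$ recovers $f$; condition (2) holds. Moreover:*

*(i) their probability is $P_{n,N}$;*

*(ii) under proportional growth with ratio $\delta$, it tends to $1$ if $\delta>1/2$ and to $0$ if $\delta<1/2$.*

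*Proof:* By Propositions IV.1 and IV.2 and by (1), each event is $\{\ker A\cap Q_f=\{0\}\}$. Since $p=2$, the cone $Q_f$ is a closed orthant.

Sign changes of the columns preserve the law of $A$ and carry any orthant to any other. So the $2^N$ events $\{\ker A\cap Q=\{0\}\}$, one for each orthant $Q$, have the same probability. By Proposition III.1, almost surely exactly $2^NP_{n,N}$ of them occur. Taking expectations gives (i).

We have $P_{n,N}=\mathbb P(Z<n)$, where $Z$ counts the heads in $N-1$ fair tosses. By Chebyshev's inequality, $Z/N\to1/2$ in probability, which gives (ii). ∎

The same two lemmas handle larger alphabets.

**Theorem IV.2** *Let $p\ge2$ and let $A$ be a generic random matrix.*

*(i) If $f\in\mathcal F^N$ is fixed and has exactly $k$ entries outside $\{\alpha_1,\alpha_p\}$, then $(TP_{\mathcal F,1})$ recovers $f$ with probability $P_{n-k,N-k}$, understood as $0$ when $k\ge n$.*

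*(ii) Let $f$ be uniform on $\mathcal F^N$ and independent of $A$. For fixed $p$ and under proportional growth with ratio $\delta$, the recovery probability of $(TP_{\mathcal F,1})$ tends to $1$ if $\delta>(p-1)/p$ and to $0$ if $\delta<(p-1)/p$.*

The proof is in Appendix A. Statement (i) is the hypercube formula of [4]. Statement (ii) is [1, Conjecture IV.1] for the signal distribution used in the experiments of [1]. The journal version [2] reports a resolution of the case $p>2$, and we claim no novelty for either statement.

## V. DISCUSSION

We add three remarks on the proof and its sources.

1) Proposition III.1 is the deterministic form of Wendel's theorem. The simplest earlier route to it known to us is the classical one [5]–[7], which has three stages.

   - A theorem of the alternative (Gordan's, in [1]) matches the orthants to be counted with the regions cut out by the hyperplanes $a_j^\perp$.
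   - The regions split by the last hyperplane are matched with those of the arrangement induced on it, which must be shown to be in general position in one dimension less.
   - The resulting recurrence $R(n,N)=R(n,N-1)+R(n-1,N-1)$ is solved from its boundary values.

   Here the rescaling of Lemma III.2 takes the place of the first stage, and Lemma III.1 takes the place of the other two. Lemma III.1 shares one observation with the classical proof: a convex set with points on both sides of a hyperplane meets that hyperplane. But it holds for every convex set, so no genericity has to be carried through an induction. The matrix and the dimension never change, and the binomial coefficients appear directly as numbers of sets of columns.

2) Lemma III.1 is not new as a statement. Lawrence [10] showed that the closed orthants met by a convex set form a lopsided set, and the lemma is in substance the counting characterization of such sets; see [11]. For polytopes, it is also the case of the group $\{\pm1\}^m$ in an identity for reflection groups noted in [12, Remark 2.3]. That paper also uses an affine slice of a kernel and a replacement of one factor at a time [12, Section 2]. It applies them to random walks and takes Wendel's theorem as an external input. We are not aware of an earlier derivation of Wendel's formula from Lemma III.1.

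3) Lemma III.1 also explains where the thresholds lie. A random sign constraint has the same effect on feasibility as revealing the coordinate with probability $1/2$. A uniform symbol is extreme with probability $2/p$, and so counts as revealed with probability $1/p$. About $N(p-1)/p$ unknowns remain, and each needs one equation. Some assumption on the signal is necessary in Theorem IV.2(ii): by statement (i), a signal made only of $\alpha_1$ and $\alpha_p$ has threshold $1/2$ for every $p$.

## VI. CONCLUSION

For generic random matrices and two symbols, the exact recovery probability of both programs follows from one fact about intervals, one rescaling and a count of subsets of columns. The same argument covers the transformation-based program for larger alphabets. It does not address the regularization-based program for $p>2$, or noisy measurements.

## APPENDIX A
## PROOF OF THEOREM IV.2

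### A. Fixed signal

By Proposition IV.2 and (1), recovery means $\ker A\cap Q_f=\{0\}$. If $k=N$, then $Q_f=\mathbb R^N$ and recovery fails because $n<N$.

Otherwise, put $m=N-k-1$ and reorder the coordinates so that the entries of $f$ outside $\{\alpha_1,\alpha_p\}$ have indices $m+1,\dots,N-1$. Then $Q_f$ is one of the cones $Q'\times\mathbb R^k\times\mathbb R_\pm$, with $Q'$ a closed orthant of $\mathbb R^m$. By sign invariance, all these cones have the same probability of meeting $\ker A$ only at $0$. We may therefore average over the $2^m$ cones $Q'\times\mathbb R^k\times\mathbb R_+$.

For $A$ in general position, consider the convex set
$$C=\Big\{x\in\mathbb R^m:\ a_N+\sum_{j\le m}x_ja_j\in\operatorname{span}\{a_{m+1},\dots,a_{N-1}\}\Big\}.$$
By Lemma III.2, the cone $Q'\times\mathbb R^k\times\mathbb R_+$ meets $\ker A$ only at $0$ exactly when $Q'$ misses $C$. By general position, $\mathbb R^T$ misses $C$ exactly when $|T|+k\le n-1$. By Lemma III.1, the recovery probability is
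$$2^{-m}\sum_{i=0}^{n-k-1}\binom mi=P_{n-k,N-k}.$$

### B. Uniform signal

Now $k$ is binomial with parameters $N$ and $(p-2)/p$. Given $k$, let $Z$ count the heads in $\max(N-k-1,0)$ fair tosses. By statement (i), the recovery probability is $\mathbb P(k+Z<n)$.

Given $k$, the variable $Z$ has mean within $1/2$ of $(N-k)/2$ and variance at most $N/4$. Chebyshev's inequality therefore gives, in probability,
$$\frac kN\to\frac{p-2}p\qquad\text{and}\qquad\frac ZN-\frac{N-k}{2N}\to0.$$
Hence $(k+Z)/N\to(p-1)/p$ in probability, and statement (ii) follows. ∎
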